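# Maintenance Scheduling for Modular Systems under Downtime and Frequency Constraints: A Square-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In modular maintenance scheduling, each component must be serviced within its cycle limit, and the cost of servicing a set of components together is nondecreasing and submodular. Levi, Magnanti, Muckstadt, Segev, and Zarybnisky gave a $1/\ln 2$-approximation for instantaneous maintenance. They left open whether provably good schedules can be computed when downtime or maintenance frequency is restricted. We settle this question, up to logarithmic factors, for the infinite horizon with nonnegative linear constraints on long-run maintenance frequencies. These include per-component caps and availability requirements with additive downtime. Let $m$ be the number of distinct cycle limits. We give a randomized algorithm that runs in expected polynomial time, meets every constraint exactly, and is within a factor $O(\sqrt m\log^2 m)$ of the best schedule. No algorithm making polynomially many value-oracle queries achieves $o(\sqrt{m/\log m})$, even with a single constraint. Cyclic policies lose a factor of exactly $m$ in the worst case, so our schedules alternate among several of them. For dependency trees, the ratio of the same algorithm is $O(m^{3/7}\log^4 f_{\max})$, where $f_{\max}$ is the largest cycle limit.

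**Keywords:** maintenance scheduling; submodular costs; resource constraints; approximation algorithms; oracle lower bounds

## 1. INTRODUCTION

### 1.1. Maintenance That Takes Time

To reach a component of an aircraft engine, a crew must first remove the modules that surround it. Components that share modules are therefore cheaper to service together. Levi et al. [13] model this with a submodular cost function, and give each component a cycle limit that bounds the time between its maintenance actions. Their algorithms create joint actions by servicing components early.

Early service uses up crew hours, spare parts, and time during which the system could operate. In Section 8.4 of their article, Levi et al. propose models that account for this, including a required proportion of operating time and upper bounds on the maintenance frequency of each component. They describe the design of provably good schedules for these models as wide open.

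### 1.2. Two Opposing Constraints

Cycle limits require frequent maintenance, and resource budgets forbid it. Either requirement alone is well understood. With cycle limits, one rounds intervals down to shifted powers of two and loses a factor of $1/\ln 2$ [13]. In resource-constrained lot sizing, one rounds them up and loses the same factor [16, 19]. When both are present, neither direction of rounding is available.

The two extreme cases are still easy. If every budget is at least twice the unavoidable consumption, a power-of-two policy is feasible and is a 2-approximation. If no component has any slack, a cost-independent schedule is exactly optimal (Appendix A). We show that the problem changes character between these extremes.

### 1.3. Our Results

Let $n$ be the number of components, and let $m\le n$ be the number of distinct cycle limits. All results concern the infinite horizon model of Section 2, and all ratios are measured against arbitrary feasible schedules.

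- **Cyclic policies.** In Section 4, we show that the worst-case ratio between the best cyclic policy and the optimum is exactly $m$. This holds even when the only cost is one shared setup.

- **The rotation algorithm.** In Section 5, we give a randomized $O(\sqrt m\log^2 m)$-approximation for every nondecreasing submodular cost function and any number of linear resource constraints. No constraint is violated. The schedule runs a polynomial number of cyclic policies in turn.

- **A matching lower bound.** In Section 6, we prove that no algorithm with polynomially many value queries achieves $o(\sqrt{m/\log m})$. The bound needs no complexity assumption. It holds with frequency caps alone, and with one availability constraint alone. The approximation threshold in the value-oracle model is therefore $\sqrt m$, up to powers of $\log m$.

- **Dependency trees and the number of components.** In Section 7, we analyze the same algorithm using a sum-difference inequality of Katz and Tao. Up to a factor $O(\log^4 f_{\max})$, its ratio is at most $m^{3/7}$ for the dependency-tree costs of [13], and at most $n^{10/21}$ in general. If the arithmetic Kakeya conjecture holds, these exponents can be taken arbitrarily close to $0$ and $1/3$. We prove unconditionally that $1/3$ cannot be improved in the oracle model.

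## 2. THE RESOURCE-CONSTRAINED MAINTENANCE SCHEDULING PROBLEM

We are given a set $\mathcal C$ of $n$ components with positive integer cycle limits $f_i$. The cost function $K:2^{\mathcal C}\to\mathbb Q_+$ is nondecreasing and submodular, satisfies $K(\emptyset)=0$, and is accessed through a value oracle. We write $K(S\mid U)=K(S\cup U)-K(U)$. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$.

A *schedule* is a sequence $S_1,S_2,\ldots$ of subsets of $\mathcal C$, where $S_t$ is the set maintained in period $t$. All components start new, which we record by setting $S_0=\mathcal C$. A *gap* of component $i$ is the interval between two consecutive periods in which it appears. Each component must appear infinitely often, with gaps of length at most $f_i$. The cost of a schedule is $\limsup_T\frac1T\sum_{t=1}^TK(S_t)$.

Let $\phi_i(T)$ be the fraction of the periods $1,\ldots,T$ in which $i$ is maintained. A *feasible* schedule must also satisfy finitely many resource constraints
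$$\limsup_{T\to\infty}\ \sum_{i\in\mathcal C}a_{\ell i}\,\phi_i(T)\le b_\ell, \tag{1}$$
with nonnegative rational data. Two cases are of particular interest.

EXAMPLE 1: Frequency caps. Each constraint bounds the frequency of a single component.

EXAMPLE 2: Availability. Periods count operating time, and servicing component $i$ stops the system for $a_i$ time units. If downtimes add, then operating for at least a fraction $\eta$ of calendar time is the single constraint $\sum_ia_i\phi_i\le1/\eta-1$.

An instance is feasible exactly when $\sum_ia_{\ell i}/f_i\le b_\ell$ for all $\ell$. We assume this throughout, and let OPT be the infimum cost of a feasible schedule.

DEFINITION 2.1 (Cyclic policies and rotations): A *cyclic policy* maintains each component $i$ on one residue class modulo an integer $q_i\le f_i$. It is *synchronized* if all residues are zero. A *rotation* is a finite list of synchronized cyclic policies that are run in turn, repeatedly. Each is run for $\Lambda$ periods, where $\Lambda$ is a common multiple of all the intervals $q_i$ in the list.

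Every component is maintained at the end of each run, so a rotation respects the cycle limits. Its cost and frequencies are the averages of those of its policies.

## 3. LITERATURE REVIEW

### 3.1. Maintenance with Cycle Limits

Without (1), Levi et al. [13] obtain a ratio of $1/\ln2$ for submodular costs over an infinite horizon, and a ratio of 2 for trees over a finite horizon. Schulz and Telha [17] prove integer-factorization hardness for a hierarchical version. Bosman et al. [2] study cycle limits with routing costs. None of these guarantees covers resource budgets, and we know of no earlier nontrivial approximation guarantee under (1).

Capacities imposed in every single period lead to a different problem. Feasibility then includes pinwheel scheduling, which is PSPACE-complete [5].

### 3.2. Relation to Inventory Models

Roundy [16] and Teo and Bertsimas [19] treat constraints of the form (1) in lot sizing, where reorder intervals may be lengthened at the price of holding costs. Submodular joint replenishment with explicitly listed demands admits logarithmic and better ratios [15, 3], and monotone submodular cost allocation admits a logarithmic ratio [4]. Our convex program resembles the relaxations used for those problems. It is not a relaxation of our problem, however, and the polynomial loss arises in comparing its value with OPT.

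### 3.3. Techniques Taken from Earlier Work

Our rounding combines the procedure of Kleinberg and Tardos [12], applied to submodular costs as in [4], with the standard binary decomposition of intervals. The proof of Lemma 5.1 adapts the sampling argument of Karger, Klein, and Tarjan [10].

The lower bound hides structure from an oracle in the manner of [6, 18]. Its cost function is a form of the matroid construction of Balcan and Harvey [1], applied here to sets defined by congruences. Appendix A extends a theorem of Rogers on unions of residue classes (see [9]).

## 4. PRELIMINARIES

### 4.1. The Limits of Cyclic Policies

THEOREM 4.1: Over instances with $m$ distinct cycle limits, the supremum of the ratio between the cost of the best feasible cyclic policy and OPT equals $m$.

PROOF: The synchronized policy with $q_i=f_i$ is feasible. It costs at most $\sum_fK(D_f)/f$, where $D_f$ is the set of components with limit $f$. Any feasible schedule maintains all of $D_f$ in every $f$ consecutive periods. Hence each of the $m$ terms is at most OPT.

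For the converse, take $m$ components and let $K(S)=1$ for all nonempty $S$. Fix an integer $M\ge3$, and let $H\ge M^{2m}$ tend to infinity. Component $i$ has limit $f_i=H+M^{2i}$ and frequency cap $1/(H+M^{2i-1})$.

In a feasible cyclic policy, the intervals $q_i\in[H+M^{2i-1},H+M^{2i}]$ are distinct. Two components therefore coincide in a fraction at most $\gcd(q_i,q_j)/(q_iq_j)\le M^{2m}/H^2$ of the periods. The policy costs at least $(m-o(1))/H$.

Now take a rotation of $M$ policies. Two of them use $q_i=f_i$, and the others use $q_i=H$ for all $i$. Since $f_i\le2H$, the frequency of $i$ is
$$\frac1H-\frac{2M^{2i-1}}{Hf_i}\le\frac1H-\frac{M^{2i-1}}{H^2}\le\frac1{H+M^{2i-1}}.$$
The rotation is feasible and costs at most $(1+2m/M)/H$. Letting $M$ grow completes the proof. □

### 4.2. Assignments and Their Charges

For $k\ge0$, define
$$\mathcal C_k=\{i:2^k\le f_i<2^{k+1}\},\qquad L_k=\bigcup_{j\le k}\mathcal C_j,\qquad Q_k=\{2^k\}\cup\{f_i:i\in\mathcal C_k\},$$
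with $L_k=\emptyset$ for $k<0$. We call $\mathcal C_k$ an *octave* and the elements of $Q_k$ its *labels*. Put
$$\mu=\max\{2,\max_k|Q_k|\}\le m+1,\qquad h=\lceil\log_2\mu\rceil.$$

Arrange each $Q_k$ in a balanced binary search tree, which has at most $h+1$ levels. A nonempty set $I$ of consecutive labels has a unique highest node $\operatorname{top}(I)$, and the subtree of that node contains $I$.

An *assignment* $q$ gives each $i\in\mathcal C_k$ a label $q_i\in Q_k$ with $q_i\le f_i$. Its *classes* are $C_p(q)=\{i:q_i=p\}$, and its *charge* is
$$c(q)=\sum_k2^{-k}\sum_{p\in Q_k}K(C_p(q)).$$
By subadditivity, the synchronized policy with intervals $q_i$ costs at most $c(q)$.

To treat the octaves separately, define $K_k(S)=K(S\mid L_{k-h})$ for $S\subseteq\mathcal C_k$. This function is again nondecreasing and submodular.

LEMMA 4.2: For every $S\subseteq\mathcal C$ and every assignment $q$:

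(a) $\sum_kK_k(S\cap\mathcal C_k)\le hK(S)$;

(b) $c(q)\le4\mu\cdot\mathrm{OPT}$;

(c) $c(q)\le4\,\mathrm{OPT}+\sum_k2^{-k}\sum_{p\in Q_k}K_k(C_p(q))$.

PROOF: Submodularity and monotonicity give $K_k(S\cap\mathcal C_k)\le K(S\cap L_k)-K(S\cap L_{k-h})$. Summing over $k$ proves (a).

Number the components by nondecreasing limit, and let $K^i=K(\{i\}\mid\{1,\ldots,i-1\})$. Lemma 4.1 of [13] states that every schedule respecting the cycle limits costs at least $\sum_iK^i/f_i$. Hence
$$\sum_{k\ge0}2^{-k}K(L_k)=2\sum_{k\ge0}2^{-k}\sum_{i\in\mathcal C_k}K^i\le4\,\mathrm{OPT}.$$
Part (b) follows from $K(C_p(q))\le K(L_k)$ for $p\in Q_k$. Part (c) follows from $K(C_p(q))\le K_k(C_p(q))+K(L_{k-h})$ and $\mu2^{-h}\le1$. □

### 4.3. A Convex Program

The Lovász extension of $K$ is $\hat K(x)=\int_0^\infty K(\{i:x_i>\theta\})\,d\theta$, for $x\ge0$. It agrees with $K$ on indicator vectors, and is nondecreasing, positively homogeneous, and convex [14].

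We use a variable $x_i^p\ge0$ for each $i\in\mathcal C_k$ and $p\in Q_k$ with $p\le f_i$. All other coordinates of the vector $x^p$ are zero. Consider
$$\begin{aligned}\mathrm{VAL}=\min\ &\sum_k2^{-k}\sum_{p\in Q_k}\hat K(x^p)\\ \text{s.t. }&\sum_px_i^p=1&&\text{for all }i,\\ &\sum_ia_{\ell i}\sum_p x_i^p/p\le b_\ell&&\text{for all }\ell.\end{aligned}\tag{P}$$
Only nonempty octaves matter. The program is feasible, and the ellipsoid method solves it in polynomial time [8].

The next lemma reduces the comparison of VAL with OPT to an inequality on a short window of time. For an integer $w\ge1$, let $W_k(t)=\{s\ge0:|s-t|\le w2^{k+1}\}$.

LEMMA 4.3: Suppose that every feasible schedule admits assignments $q(1),q(2),\ldots$ such that
$$\sum_{t=1}^T\frac1{q_i(t)}\le T\phi_i(T)+w\qquad\text{for all }i,T,\tag{2}$$
$$\sum_{p\in Q_k}K_k(C_p(q(t)))\le\beta\sum_{s\in W_k(t)}K_k(S_s\cap\mathcal C_k)\qquad\text{for all }k,t.\tag{3}$$
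Then $\mathrm{VAL}\le(5w\beta h+4)\,\mathrm{OPT}$.

PROOF: Fix a feasible schedule. Each $s$ lies in $W_k(t)$ for at most $5w2^k$ values of $t$. By (3) and parts (a) and (c) of Lemma 4.2,
$$\sum_{t=1}^Tc(q(t))\le4T\cdot\mathrm{OPT}+5w\beta h\sum_{s=0}^{T+2wf_{\max}}K(S_s).$$
Let $x(T)$ be the average of the indicator vectors of $q(1),\ldots,q(T)$. By convexity, its objective value is at most their average charge. By (1) and (2), every limit point of $x(T)$ is feasible for (P). Thus VAL is at most $4\,\mathrm{OPT}$ plus $5w\beta h$ times the cost of the schedule. Take the infimum over schedules. □

## 5. THE ROTATION ALGORITHM

### 5.1. Some Intuition

Freeze an arbitrary schedule at a random moment, and let each component repeat its current gap forever. The resulting random cyclic policy has the right expected frequencies. Its cost is harder to control. The original schedule groups components by the times at which they are serviced, whereas the cyclic policy groups them by the lengths of their gaps.

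The two groupings are related because the length of a gap is determined by its two endpoints. The following inequality shows that this alone limits the loss to a square root.

### 5.2. Comparing the Program with the Optimum

LEMMA 5.1: Let $G$ be nondecreasing and submodular, with $G(\emptyset)=0$. Let $\{A_s\}$, $\{B_u\}$, and $\{C_j\}$ be partitions of a finite set, the last having at most $\nu$ parts, where $\nu\ge1$. If every cell $A_s\cap B_u$ lies in a single $C_j$, then
$$\sum_jG(C_j)\le\sqrt\nu\,\Big(\sum_sG(A_s)+\sum_uG(B_u)\Big).$$

PROOF: Select each $B_u$ independently with probability $\pi=1/\sqrt\nu$, and let $U$ be the union of the selected sets. We have $G(C_j)\le G(U)+G(C_j\mid U)$, and $C_j$ is a union of cells. Therefore
$$\sum_jG(C_j)\le\nu\,G(U)+\sum_{s,u}G(A_s\cap B_u\mid U).\tag{4}$$
By subadditivity, $\mathbb E[G(U)]\le\pi\sum_uG(B_u)$.

Order the indices $u$, and let $U_{<u}$ be the union of the selected sets preceding $B_u$. For fixed $s$,
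$$G(A_s)\ge G(A_s\cap U)=\sum_{u\text{ selected}}G(A_s\cap B_u\mid A_s\cap U_{<u}).$$
The selection of $B_u$ is independent of $U_{<u}$. Taking expectations and then using submodularity gives
$$G(A_s)\ge\pi\sum_u\mathbb E[G(A_s\cap B_u\mid A_s\cap U_{<u})]\ge\pi\sum_u\mathbb E[G(A_s\cap B_u\mid U)].$$
The expectation of the right side of (4) is thus at most $\nu\pi\sum_uG(B_u)+\pi^{-1}\sum_sG(A_s)$. □

LEMMA 5.2: $\mathrm{VAL}\le(5h\sqrt\mu+4)\,\mathrm{OPT}$.

PROOF: We apply Lemma 4.3 with $w=1$. Given $t$ and $i\in\mathcal C_k$, let $s<t\le u$ be the consecutive actions of $i$ around $t$. Let $q_i(t)$ be the smallest label in $Q_k$ that is at least $u-s$. Since $f_i$ is such a label, $q_i(t)\le f_i$. Each gap contributes at most 1 to the left side of (2), so (2) holds.

For fixed $k$ and $t$, partition $\mathcal C_k$ into sets $A_s$ according to $s$, and into sets $B_u$ according to $u$. Then $A_s\subseteq S_s$ and $B_u\subseteq S_u$, where $s<t\le u$ and both periods lie in $W_k(t)$. The pair $(s,u)$ determines the label. Lemma 5.1, applied to $K_k$, gives (3) with $\beta=\sqrt\mu$. □

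### 5.3. Algorithm and Analysis

#### 5.3.1. The Algorithm

Let $x$ be an optimal solution of (P). Define the *excess* of label $p$ for component $i$ as $e_i(p)=1/p-1/f_i\ge0$, and let $\bar e_i=\sum_px_i^pe_i(p)$. A rotation satisfies (1) if the average excess of every $i$ is at most $\bar e_i$. We write $f$ for the assignment $q_i=f_i$, which has no excess.

For $i\in\mathcal C_k$, the set
$$I_i=\{p\in Q_k:p\le f_i,\ e_i(p)\le2\bar e_i\}$$
is nonempty and consists of consecutive labels. Define the *fallback assignment* by $q_i^0=\operatorname{top}(I_i)$. A *sample* is an assignment generated as follows.

1. For each nonempty octave, perform $h|Q_k|$ independent trials. A trial draws $p\in Q_k$ and $\theta\in[0,1)$ uniformly, and gives label $p$ to every unassigned component with $x_i^p>\theta$.
2. Give each component that is still unassigned its fallback label.
3. If some component $i$ has excess greater than $n\mu\bar e_i$, replace the entire assignment by $f$.

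Set $M=8n^2\mu^3$ and $\Gamma=(3h+2)\mathrm{VAL}+2c(f)/\mu$. The algorithm draws $M$ independent samples. It accepts them if their average charge is at most $2\Gamma$ and the average excess of every $i$ is at most $(1+2/\mu)\bar e_i$. Otherwise it draws again. Finally, it appends $2M/\mu$ copies of $f$ and returns the resulting rotation.

#### 5.3.2. Analysis

LEMMA 5.3: The algorithm runs in expected polynomial time. It returns a feasible rotation of cost at most $(6h+4)\mathrm{VAL}+24\,\mathrm{OPT}$.

PROOF: *The fallback.* By Markov's inequality, $\sum_{p\in I_i}x_i^p\ge1/2$. The indicator vector of $C_p(q^0)$ is therefore at most $2\sum_{p'}x^{p'}$, where $p'$ ranges over the subtree of $p$. It follows that $K(C_p(q^0))\le2\sum_{p'}\hat K(x^{p'})$. Each label lies in at most $h+1$ subtrees, so $c(q^0)\le2(h+1)\mathrm{VAL}$.

*One sample.* The threshold set drawn in a trial has expected $K$-value $|Q_k|^{-1}\sum_{p\in Q_k}\hat K(x^p)$. By subadditivity, the expected charge after Step 2 is at most $h\,\mathrm{VAL}+c(q^0)$.

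A trial assigns an unassigned component with probability $1/|Q_k|$. Conditional on this event, its label has distribution $(x_i^p)_p$. The component reaches Step 2 with probability at most $e^{-h}\le1/\mu$, and then has excess at most $2\bar e_i$. Its expected excess is thus at most $(1+1/\mu)\bar e_i$. In particular, a component with $\bar e_i=0$ never has positive excess.

By Markov's inequality and a union bound, Step 3 replaces the assignment with probability at most $2/\mu$. The replacement does not increase any excess. Hence a sample has expected charge at most $\Gamma$. The excess of $i$ has mean at most $(1+1/\mu)\bar e_i$ and is bounded by $n\mu\bar e_i$, so its variance is at most $2n\mu\bar e_i^2$.

*Acceptance.* By Chebyshev's inequality, the test for component $i$ fails with probability at most $2n\mu^3/M=1/(4n)$. The charge test fails with probability at most $1/2$. Each attempt therefore succeeds with probability at least $1/4$.

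Appending the copies of $f$ divides every average excess by $1+2/\mu$, so the rotation is feasible. Its cost is at most $2\Gamma+2c(f)/\mu$. Lemma 4.2(b) gives the stated bound. □

Lemmas 5.2 and 5.3 give our main algorithmic result.

THEOREM 5.4: For every nondecreasing submodular cost function and every feasible system of constraints (1), the rotation algorithm returns, in expected polynomial time, a feasible schedule of cost $O(\sqrt m\log^2m)\cdot\mathrm{OPT}$.

### 5.4. Additional Remarks

The guarantee depends only on $\mu$. Thus $m$ may be replaced by the largest number of distinct cycle limits in one octave. If the budgets are slightly flexible, the dependence on $m$ disappears.

COROLLARY 5.5: For $0<\varepsilon\le1/2$, one can find, in expected time polynomial in the input size and $1/\varepsilon$, a rotation of cost $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))\cdot\mathrm{OPT}$ that satisfies (1) with budgets $(1+\varepsilon)b_\ell$.

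PROOF: Let $d=\lceil\log_2(1/\varepsilon)\rceil$. Redefine $Q_k$ as the integers in $[2^k,2^{k+1})$ that are multiples of $2^{k-d}$, so that $\mu\le2/\varepsilon$. In Lemma 5.2, round each gap down to a label, or up to $2^k$ if it is shorter than $2^k$. Then (3) is unchanged, and (2) holds with an extra factor $1+\varepsilon$. This bounds the value of (P) with the enlarged budgets. In Section 5.3, replace $f_i$ by the largest label not exceeding it. □

## 6. A MATCHING LOWER BOUND

We construct instances that have a cheap schedule only because particular combinations of components are cheap to service together. The resource constraints leave just enough slack to repeat these combinations, but the oracle does not reveal them.

THEOREM 6.1: There is a constant $c>0$ with the following property. For infinitely many $m$, there is a distribution over instances with $m$ distinct cycle limits, $O(m^2\log m)$ components, and polynomially bounded data, on which every randomized algorithm making at most $2^{\sqrt m}$ value queries has probability $o(1)$ of returning a feasible schedule of cost below $c\sqrt{m/\log m}\cdot\mathrm{OPT}$.

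Likewise, polynomially many queries cannot achieve the ratio $c\,n^{1/3}/\log^2n$. Both statements hold with frequency caps as the only constraints, and with a single availability constraint.

### 6.1. The Instances

Let $N$ be a large power of 4, and let $r$ be an even integer with $\ln^3N\le r\le\sqrt N$. Put
$$P=N^4,\qquad\rho=\lfloor r\sqrt N/20\rfloor.$$
For each of the $m=\Theta(N/\log N)$ primes in $[N,2N)$, create $\rho$ components with that cycle limit. Thus $n=m\rho$.

Impose either the caps $\phi_i\le1/f_i+2/P$, or only their weighted sum $\sum_if_i\phi_i\le\sum_i(1+2f_i/P)$. In both versions, every feasible schedule satisfies
$$\limsup_T\sum_if_i\phi_i(T)\le n(1+6N^{-3}).\tag{5}$$
This remains true if the budgets are multiplied by $1+N^{-3}$.

The reference cost function is $K^{\mathrm{ref}}(S)=\min\{|S|,\rho\}$.

LEMMA 6.2: If a schedule respects the cycle limits and satisfies (5), then for all large $T$,
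$$\frac1T\sum_{t=1}^TK^{\mathrm{ref}}(S_t)\ge\frac{\rho m}{4N}.$$

PROOF: Call a gap of $i$ *short* if its length is less than $f_i$. There are $T\phi_i(T)$ gaps of $i$ that end by period $T$, and their total length exceeds $T-f_i$. At most $f_iT\phi_i(T)-T+f_i$ of them are short. By (5), the total number of such short gaps is at most $7nT/N^3$ for large $T$.

Let $R$ contain one uniformly random component for each prime. The expected number of these short gaps belonging to $R$ is at most $7mT/N^3$. Also, for every $S$,
$$K^{\mathrm{ref}}(S)\ge\rho\cdot\Pr[S\cap R\ne\emptyset].\tag{6}$$

Take $\lfloor T/N^2\rfloor$ disjoint windows of $N^2$ periods within $1,\ldots,T$. Call a window *regular* if no short gap of a member of $R$ ends in it. Since $m=o(N)$, the expected number of regular windows is at least $0.9\,T/N^2$.

In a regular window, each member of $R$ is maintained at least $N/2$ times, always on the same residue class modulo its prime. Two members coincide at most once, because the product of their primes exceeds $N^2$. So at least $mN/2-m^2/2\ge mN/3$ periods in the window maintain a member of $R$. The claim follows from (6). □

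### 6.2. The Hidden Cost Function

Give each component an independent uniform residue $\sigma_i$ modulo $f_i$. For $1\le t\le P$, let
$$E_t=\{i:t\equiv\sigma_i\pmod{f_i}\}.$$
For $J\subseteq\{1,\ldots,P\}$, write $E(J)=\bigcup_{t\in J}E_t$, and define the *overlap*
$$\operatorname{ov}(J)=\sum_{t\in J}|E_t|-|E(J)|.$$

LEMMA 6.3: With probability $1-o(1)$, every $J$ with $|J|\le4\rho/r$ satisfies $\operatorname{ov}(J)\le r|J|/2$.

PROOF: Let $Z_i(J)$ count the periods $t\in J$ with $i\in E_t$, and let $D(J)=|\{i:Z_i(J)\ge2\}|$. Two distinct periods differ by less than $N^4$, so they are congruent modulo at most three of our primes. Hence $\mathbb E[D(J)]\le3\rho\binom{|J|}2/N$.

The variable $D(J)$ is a sum of independent indicators, which gives $\mathbb E[2^{D(J)}]\le4^{\mathbb E[D(J)]}$. By Markov's inequality, the bound
$$D(J)\le\frac{6\rho}N\binom{|J|}2+8|J|\log_2N\tag{7}$$
fails with probability at most $P^{-2|J|}$. A union bound over nonempty $J$ shows that (7) holds for all $J$ with probability $1-o(1)$. Fix residues for which it does.

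Let $|J|=j\le4\rho/r$ and $z\ge2$. Form $J'$ by keeping each element of $J$ independently with probability $1/z$. If $Z_i(J)\ge z$, then $Z_i(J')\ge2$ with probability at least
$$\binom z2z^{-2}(1-1/z)^{z-2}=\tfrac12(1-1/z)^{z-1}\ge\tfrac16.$$
Averaging (7) over $J'$ yields
$$|\{i:Z_i(J)\ge z\}|\le\frac{18\rho j^2}{Nz^2}+\frac{48j\log_2N}z.$$
The overlap is the sum of the left side over $z=2,\ldots,j$. Therefore
$$\operatorname{ov}(J)\le\frac{12\rho j^2}N+O(j\log^2N)\le j\big(0.12\,r+O(\log^2N)\big)\le\frac{rj}2.\qquad□$$

When the conclusion of Lemma 6.3 holds, define
$$\Phi(S,J)=|S\cup E(J)|-\sum_{t\in J}(|E_t|-r)=|S\setminus E(J)|+r|J|-\operatorname{ov}(J),$$
$$K^{\mathrm{hid}}(S)=\min\Big\{\rho,\ \min_{|J|\le2\rho/r}\Phi(S,J)\Big\}.$$
Otherwise, let $K^{\mathrm{hid}}=K^{\mathrm{ref}}$.

LEMMA 6.4: The function $K^{\mathrm{hid}}$ is nondecreasing and submodular, and $0\le K^{\mathrm{hid}}\le K^{\mathrm{ref}}$. Moreover:

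(a) with probability $1-o(1)$, the optimal cost under $K^{\mathrm{hid}}$ is at most $2r$;

(b) for every fixed $S$, $\Pr[K^{\mathrm{hid}}(S)\ne K^{\mathrm{ref}}(S)]\le4^{-r}$.

PROOF: Assume that the conclusion of Lemma 6.3 holds, since otherwise the two functions coincide. For $|J|\le4\rho/r$,
$$\Phi(S,J)\ge|S\setminus E(J)|+r|J|/2.\tag{8}$$
This gives nonnegativity. Taking $J=\emptyset$ gives $K^{\mathrm{hid}}\le K^{\mathrm{ref}}$, and monotonicity is inherited from $\Phi$. Inequality (8) also shows that $K^{\mathrm{hid}}(S)\le\Phi(S,J)$ whenever $|J|\le4\rho/r$, because the right side exceeds $\rho$ if $|J|>2\rho/r$.

Consider two sets $S,S'$. If either has value $\rho$, the submodular inequality follows from monotonicity. Otherwise, let $J,J'$ attain their values. The first expression for $\Phi$ is a coverage function of the pair $(S,J)$ minus a modular function. Hence
$$\begin{aligned}\Phi(S,J)+\Phi(S',J')&\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\\&\ge K^{\mathrm{hid}}(S\cup S')+K^{\mathrm{hid}}(S\cap S').\end{aligned}$$

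For (a), maintain $E_t$ in each period $t<P$, maintain all components in period $P$, and repeat. The cycle limits hold, and component $i$ has at most $P/f_i+2$ actions per repetition. The schedule is therefore feasible. Since $K^{\mathrm{hid}}(E_t)\le\Phi(E_t,\{t\})=r$, it costs at most $r+\rho/P\le2r$.

For (b), fix $S'\subseteq S$ of size $K^{\mathrm{ref}}(S)$. If $|S'\cap E_t|\le r/2$ for all $t$, then (8) gives $K^{\mathrm{hid}}(S')\ge|S'|$, and so the two functions agree on $S$. Over the unconditioned choice of residues, $|S'\cap E_t|$ is a sum of independent indicators with mean at most $\rho/N\le1$. It exceeds $r/2$ with probability at most $1/(r/2)!$. Finally, $P/(r/2)!\le4^{-r}$ for large $N$. □

### 6.3. Proof of Theorem 6.1

Consider an algorithm that makes at most $2^r$ queries, and fix its random choices. When run on $K^{\mathrm{ref}}$, it makes a fixed sequence of queries and returns a fixed schedule $(S_t)$. By Lemma 6.4(b), it returns the same schedule on $K^{\mathrm{hid}}$ with probability at least $1-2^{-r}$. Feasibility does not depend on the cost function, so we may assume that this schedule is feasible.

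Let
$$Y_T=\frac1T\sum_{t=1}^T\big(K^{\mathrm{ref}}(S_t)-K^{\mathrm{hid}}(S_t)\big)\ge0.$$
Lemma 6.4(b) gives $\mathbb E[Y_T]\le\rho4^{-r}$. By Fatou's lemma and Markov's inequality, $\liminf_TY_T\le1$ with probability $1-o(1)$. In that event, Lemma 6.2 shows that the schedule costs at least $\rho m/(4N)-1$ under $K^{\mathrm{hid}}$.

By Lemma 6.4(a), with probability $1-o(1)$ the cost of the schedule is at least OPT times
$$\frac{\rho m/(4N)-1}{2r}=\Omega\Big(\frac{\sqrt N}{\log N}\Big)=\Omega\Big(\sqrt{\frac m{\log m}}\Big).$$
Taking $r=\sqrt N$ proves the first statement. For the second, take the smallest permitted $r$. Then $n=\Theta(N^{3/2}\log^2N)$, and $2^r$ exceeds every polynomial in $n$. □

The proof used only (5) about the resource consumption of the returned schedule. Taking $\varepsilon=N^{-3}$ therefore gives a lower bound of $\Omega(\varepsilon^{-1/6}/\log(1/\varepsilon))$ in the setting of Corollary 5.5. Some polynomial dependence on $1/\varepsilon$ is unavoidable there.

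## 7. DEPENDENCY TREES AND THE NUMBER OF COMPONENTS

Lemma 5.2 uses two consecutive actions of each component. We now use several, which form an approximate arithmetic progression. The algorithm is unchanged.

### 7.1. Coverage Costs and Progressions

A *coverage function* is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap E\ne\emptyset]$. Path-additive costs on a dependency tree or acyclic graph are of this form: each module contributes the set of components that depend on it. So is $S\mapsto\max_{i\in S}v_i$ for $v\ge0$, by taking the level sets of $v$. This includes the longest-path costs of [13].

DEFINITION 7.1: A number $\alpha\in(1,2]$ is *admissible* if there are constants $w$ and $C$ such that, for every finite $A\subset\mathbb Z$, the $(w+1)$-term progressions in $A$ have at most $C|A|^\alpha$ distinct common differences.

Katz and Tao [11] proved the following. If each of $a$, $b$, $a+b$, and $a+2b$ takes at most $M$ values on a finite set of integer pairs $(a,b)$, then $a-b$ takes at most $M^{7/4}$ values. Apply this to the endpoints $a$ and $b=a+6d$ of the seven-term progressions in $A$. Since $a+b=2(a+3d)$ and $a+2b=3(a+4d)$, it follows that $7/4$ is admissible.

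The arithmetic Kakeya conjecture, in one of the equivalent forms given by Green and Ruzsa [7], asserts that every $\alpha\in(1,2]$ is admissible.

THEOREM 7.2: For every fixed admissible $\alpha$, the approximation ratio of the rotation algorithm is

(a) $O(m^{1-1/\alpha}\log^4f_{\max})$ for coverage costs;

(b) $O(n^{2/3-1/(3\alpha)}\log^4f_{\max})$ for all nondecreasing submodular costs.

In particular, the exponents $3/7$ and $10/21$ hold unconditionally.

### 7.2. Analysis

Fix $\alpha$, its constant $w$, and a feasible schedule. Divide the gaps of each component into consecutive *blocks* of $w$ gaps. For a block with action times $t_0<\cdots<t_w$, let $\bar g$ be its average gap and $g^*$ its longest gap. Call $[\bar g,g^*]$ its *range*. The quantity $t_0+jg^*-t_j$ is nondecreasing in $j$, so
$$0\le t_0+jg^*-t_j\le w(g^*-\bar g)\qquad(0\le j\le w).\tag{9}$$

For a block of a component in $\mathcal C_k$, write $\lceil g\rceil_k$ for the smallest label in $Q_k$ that is at least $g$. Give the block the label
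$$\operatorname{top}\big(Q_k\cap[\lceil\bar g\rceil_k,\lceil g^*\rceil_k]\big).$$
This label lies between $\bar g$ and the cycle limit of the component.

LEMMA 7.3: A family of blocks from one octave, whose action times all lie in a finite set $X$, uses at most $\gamma|X|$ distinct labels, where $\gamma=O(\mu^{1-1/\alpha}h\log f_{\max})$.

PROOF: First consider a subfamily with pairwise disjoint ranges. Group its blocks by the smallest power of two $u$ with $u\ge\max\{1,g^*-\bar g\}$. There are $O(\log f_{\max})$ groups.

Within a group, the values $g^*$ are more than $u/2$ apart. For $u=1$ they are distinct integers, and for $u\ge2$ they are right endpoints of disjoint intervals longer than $u/2$. Hence $d=\lfloor g^*/u\rfloor$ takes each value at most twice.

By (9), the integer $\lfloor t_0/u\rfloor+jd$ is within $w+1$ of $t_j/u$ for $0\le j\le w$. All these progressions lie in the set of integers within $w+1$ of $X/u$, which has at most $(2w+3)|X|$ elements. By admissibility, each group has $O(|X|^\alpha)$ blocks.

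A finite family of closed intervals can be pierced by as many points as there are members in its largest disjoint subfamily. Thus $O(|X|^\alpha\log f_{\max})$ points pierce all the ranges. If the range of a block contains $g$, its label is $\lceil g\rceil_k$ or an ancestor of that node. Each piercing point therefore accounts for at most $h+1$ labels.

The number of labels is at most $\min\{\mu,y\}$, where $y=O(h|X|^\alpha\log f_{\max})$. The inequality $\min\{\mu,y\}\le\mu^{1-1/\alpha}y^{1/\alpha}$ completes the proof. □

PROOF OF THEOREM 7.2: Let $q_i(t)$ be the label of the block of $i$ with $t_0<t\le t_w$. A block lasts $w\bar g$ periods and has a label of at least $\bar g$, so (2) holds. For $i\in\mathcal C_k$, all action times of this block lie in $W_k(t)$.

For $E\subseteq\mathcal C_k$, apply Lemma 7.3 to the current blocks of the members of $E$, with $X=\{s\in W_k(t):S_s\cap E\ne\emptyset\}$. Taking nonnegative combinations shows that every coverage function $G$ on $\mathcal C_k$ satisfies
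$$\sum_{p\in Q_k}G(C_p(q(t)))\le\gamma\sum_{s\in W_k(t)}G(S_s\cap\mathcal C_k).\tag{10}$$

(a) If $K$ is a coverage function, so is $K_k$: discard the sets that meet $L_{k-h}$. Hence (3) holds with $\beta=\gamma$. Lemmas 4.3 and 5.3 give the ratio $O(\gamma h^2)$, and $h=O(\log f_{\max})$.

(b) Set $z=n^{(2/\alpha-1)/3}$. For fixed $k$ and $t$, call a label *heavy* if its class has more than $z$ components, and *light* otherwise. There are at most $n/z$ heavy labels. Write $\Sigma=\sum_{s\in W_k(t)}K_k(S_s\cap\mathcal C_k)$.

The coverage function $G(S)=\max_{i\in S}K_k(\{i\})$ satisfies $G(S)\le K_k(S)\le|S|\,G(S)$. By (10), the light classes have total $K_k$-value at most $z\gamma\Sigma$.

Divide the components with heavy labels into two types. If the label is at least $g^*$, it equals $\lceil g^*\rceil_k$, and we keep it. Otherwise, we raise it to the largest heavy label below $g^*$. This respects the cycle limits, preserves (2), and leaves the light classes unchanged.

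Within each type, the label is now determined by $g^*$, and hence by the endpoints of a longest gap in the block. Fix one such gap for each component. Apply Lemma 5.1 to each type, partitioning by the two endpoints and taking $\nu=n/z$. Each partition has total $K_k$-value at most $\Sigma$. The heavy classes therefore have total value at most $4\sqrt{n/z}\,\Sigma$.

Thus (3) holds with $\beta=z\gamma+4\sqrt{n/z}$. Since $\mu\le n+1$, this is $O(n^{2/3-1/(3\alpha)}\log^2f_{\max})$. Lemmas 4.3 and 5.3 complete the proof. □

## 8. CONCLUDING REMARKS

Under linear resource constraints, cyclic policies can lose a factor of $m$. Alternating among them reduces the loss to about $\sqrt m$, which is the best possible with polynomially many value queries, up to logarithmic factors.

### 8.1. Scope of the Model

Our constraints are long-run averages and are linear in the frequencies. Finite-horizon caps and budgets on shared, submodular downtime are not covered. A rotation has a polynomial-size description, but its run length $\Lambda$ can be exponential.

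Levi et al. also mention a minimum separation $\Delta$ between successive maintenance actions. By itself, this restriction is easy to handle. A schedule exists only if $\Delta$ is at most the smallest cycle limit $f_{\min}$. Rounding every limit down to the form $f_{\min}2^j$ is then feasible, and is a 2-approximation by Theorem 4.2 of [13].

### 8.2. Open Questions

For polynomially bounded cycle limits, the best exponent of $n$ lies between $1/3$ and $10/21$. We close this gap only under the arithmetic Kakeya conjecture. For dependency trees we prove no hardness of approximation, and it remains open whether they admit a polylogarithmic ratio.

## APPENDIX A: CAPS WITHOUT SLACK

THEOREM A1: If every component has frequency cap $1/f_i$, the synchronized policy with $q_i=f_i$ is optimal for every nondecreasing submodular $K$.

PROOF: Let $\Lambda$ be the least common multiple of the cycle limits. By the count in Lemma 6.2, the short gaps of a feasible schedule have density zero. Divide time into windows of length $\Lambda$. In all but a vanishing fraction of them, each component $i$ is maintained on exactly one residue class $\sigma_i$ modulo $f_i$. It suffices to show that zero residues minimize the cost of such a window.

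Let $t$ be uniform modulo $\Lambda$. For each prime $p$ dividing $\Lambda$, let $p^{d_i}$ be the largest power of $p$ dividing $f_i$, and put
$$R_p=\{i:t\equiv\sigma_i\pmod{p^{d_i}}\}.$$
The sets $R_p$ are independent by the Chinese remainder theorem, and the maintained set is $\bigcap_pR_p$.

Conditional on the other sets, the cost is a submodular function of $R_p$. Whatever the residues, $R_p$ contains $i$ with probability $p^{-d_i}$. By convexity of the Lovász extension, the expected cost with these marginals is minimized by the threshold set $\{i:p^{-d_i}>\theta\}$, with $\theta$ uniform on $[0,1)$. This is the distribution of $R_p$ when every $\sigma_i$ is zero modulo $p^{d_i}$. Making this replacement for one prime at a time proves the claim. □
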